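# Higher-Order Symmetry and the Reparametrization of Exact and Bethe Free Energies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lifted variational inference replaces a symmetric model by a small reweighted one with the same concave free energy. This says nothing about the true partition function, and it has been open whether the Bethe energy, or energies in general, can be reparametrized even approximately. We show that the answer depends on the order of the symmetry. If the symmetry group has boundedly many orbits on *quadruples* of variables, then one submodel of bounded size approximates, for all potentials, both the true log-partition function and the optimum of every free energy with nonnegative factor counting numbers. No particular group is assumed, and the result survives random evidence that destroys all symmetry. For *pairs* the statement is false. We construct models with one orbit of pairs of distinct variables and one orbit of factors on which no bounded submodel is accurate, and on which no polynomial-time approximation scheme exists unless NP ⊆ ETIME.

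## 1 INTRODUCTION

The log-partition function of a graphical model is the maximum of a free energy over all joint distributions [26]. This problem is too large to solve directly, so variational methods substitute a free energy of local marginals. Concave substitutes are easy to maximize but may be far from the truth. The Bethe energy is often closer, but it is not concave.

Lifted inference uses symmetry to shrink these problems. Bui et al. [5, 6] tie together pseudomarginals that lie in one orbit, and Apsel [1] treats larger regions. Mladenov and Kersting [20], building on [19], show that equitable partitions suffice for concave energies. They also show that a lifted pairwise problem is the ordinary problem of a smaller model, with potentials and counting numbers multiplied by ratios of class sizes. They close by asking whether such reparametrizations exist for the Bethe energy and for energies in general, at least approximately, and whether they can speed up optimization. Their averaging argument does not apply, because optima of nonconcave energies can break symmetry [8].

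Behind this lies a more basic question: how much symmetry makes *accurate* inference tractable? Known positive answers need exchangeability, or few orbits of entire assignments [21, 14]. Known negative answers for relational and lattice models [15, 3, 12] concern a precision much finer than a constant error per factor.

We measure symmetry by the number of orbits on $j$-tuples of variables, and locate the required order up to one step.

**a)** For $j=4$, every model has a submodel whose size does not grow with the model and whose reparametrization is accurate for the exact energy, the Bethe energy and the concave energies at once. This gives an approximation scheme with certified upper bounds.

**b)** For $j=2$, this fails, even for doubly transitive models with a single orbit of factors. The failure of bounded submodels is unconditional. That of general algorithms holds unless NP is contained in ETIME $=\mathrm{DTIME}(2^{O(n)})$.

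For Markov logic networks, statements close to a) follow from work on relational marginal polytopes [17] and on dense models [7, 22]. Comparing an instance with a small one through random maps is the idea behind pliability [23]. To our knowledge, a) is the first such result that assumes only an orbit count. Its main external ingredient is the structure theorem of Cherlin and Hrushovski [9]. Result b) rests on a new probabilistically checkable proof that is invariant under the affine group of a finite field. It borrows the encoding of witnesses by tensors from [2], certificates of vanishing from [4], and single-orbit tests from [16, 13].

Section 2 collects the background. Sections 3 and 4 prove a) and b), and Section 5 works out an example.

## 2 BACKGROUND

**Models and Frames.** A **frame** $S$ consists of a set $V$ of $n$ variables, a partition of $V$ into classes $P_1,\dots,P_p$, and factor classes $Q_1,\dots,Q_r$. Each $Q_l$ is a nonempty set of tuples of distinct variables, all of one length. Factors in different classes are regarded as different. Let $\mathrm{Aut}(S)$ be the group of permutations of $V$ that preserve every class. We require each class to be a single orbit of this group.

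The **type** of $S$ records $p$, $r$, and the variable class of each position of each $Q_l$. Having equal type is the analogue of weak partition equivalence in [20]. An **embedding** of $S'$ into a frame $S$ of the same type is an injection $\varphi:V'\to V$ that maps each class into the corresponding class. If one exists, $S'$ is a **subframe** of $S$.

A model gives each variable $q$ states and each factor $\alpha$ a real potential $\theta_\alpha$. Its distribution is $Z^{-1}\exp\sum_\alpha\theta_\alpha(x_\alpha)$, where unary potentials are factors of length one. The potentials are **tied** if they are constant on classes. We write $\|\theta\|=\sum_\alpha\max|\theta_\alpha|$.

Let $\mathcal S_b$ be the set of frames in which $p$, $r$, the factor lengths and **the number of orbits of $\mathrm{Aut}(S)$ on $V^4$** are all at most $b$. For suitable $b$, it contains the groundings of a fixed Markov logic network over all domains. It also contains hierarchical models of fixed depth, and models indexed by vectors or by subspaces of fixed dimension in $\mathbb F_2^m$, with or without a nondegenerate quadratic form.

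**Free Energies.** For $\tau\in[0,\infty)^p$, define the exact energy
$$A(S,\theta,\tau)=\max_\nu\Big[\mathbb E_\nu\sum_\alpha\theta_\alpha(X_\alpha)+\sum_j\tau_jH_\nu(X_{P_j}\mid X_{P_1\cup\dots\cup P_{j-1}})\Big],$$
where $\nu$ ranges over joint distributions. The objective is concave, as in [11]. The chain rule gives $A(S,\theta,\mathbf 1)=\log Z$. For positive $\tau$, one evaluates $A$ by eliminating $P_p,\dots,P_1$ in turn with the operations $\tau_j\log\sum\exp(\cdot/\tau_j)$.

For counting numbers $c$ that are constant on classes and satisfy $c_\alpha\ge0$, define
$$B(S,\theta,c)=\max_{\mu\in\mathcal L(S)}\Big[\sum_\alpha\theta_\alpha\cdot\mu_\alpha+\sum_ic_iH(\mu_i)+\sum_\alpha c_\alpha H(\mu_\alpha)\Big].$$
Here $\mathcal L(S)$ is the local polytope, in which each $\mu_\alpha$ has the $\mu_i$, $i\in\alpha$, as its marginals. Concavity is not assumed. Put $\hat c_i=c_i+\sum_{\alpha\ni i}c_\alpha$. The objective then equals
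$$\sum_\alpha\big[\theta_\alpha\cdot\mu_\alpha-c_\alpha\mathrm{KL}(\mu_\alpha\,\|\,\otimes_{i\in\alpha}\mu_i)\big]+\sum_i\hat c_iH(\mu_i).\tag{1}$$
The Bethe optimum $B_{\rm Bethe}$ is the case $c_\alpha=\hat c_i=1$. For $c_\alpha>0$, Pinsker's inequality gives
$$\theta_\alpha\cdot\mu_\alpha-c_\alpha\mathrm{KL}(\mu_\alpha\,\|\otimes\mu_i)\le\theta_\alpha\cdot\otimes\mu_i+\frac{\max|\theta_\alpha|^2}{2c_\alpha}.\tag{2}$$

**Structures with Few Orbits.** We use the following part of [9, Theorem 6]. It depends on the classification of finite simple groups.

**Theorem 1** (Cherlin and Hrushovski). *Fix a finite language and a number $b$. The finite structures whose automorphism groups have at most $b$ orbits on quadruples fall into finitely many families. The members of each family are parametrized by a fixed finite list of nonnegative integer dimension invariants. If the invariants of one member are coordinatewise at most those of another, the first embeds in the second.*

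**Lemma 2.** *Every set $\mathcal C\subseteq\mathcal S_b$ has a finite subset $\mathcal C_0$ such that each member of $\mathcal C$ has a subframe in $\mathcal C_0$.*

*Proof.* There are finitely many types, so fix one. Regard frames as structures with one relation per class, and split $\mathcal C$ into the families of Theorem 1. By Dickson's lemma, the dimension vectors that occur in each part have finitely many minimal elements. Take the corresponding frames. □

## 3 REPARAMETRIZATION FROM SYMMETRY OF QUADRUPLES

We first show that every subframe gives an upper bound on all of our energies. We then show that some subframe of bounded size makes these bounds nearly tight. The reweighting rule is that of [19, 20], extended to $\tau$.

**Definition 3.** *The **reparametrization** along an embedding $\varphi$ of $S'$ into $S$ is*
$$\theta^\varphi_\alpha=\frac{|Q_l|}{|Q'_l|}\,\theta_{\varphi(\alpha)}\quad(\alpha\in Q'_l),\qquad\tau'_j=\frac{|P_j|}{|P'_j|}\,\tau_j,\qquad c'_{X'}=\frac{|X|}{|X'|}\,c_X,$$
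*where $X$ ranges over all classes.*

**Lemma 4** (Subframes give upper bounds). *Let $\varphi$ be a uniformly random embedding of a subframe $S'$ into $S$. For all potentials, tied or not,*
$$A(S,\theta,\tau)\le\mathbb E_\varphi A(S',\theta^\varphi,\tau'),\qquad B(S,\theta,c)\le\mathbb E_\varphi B(S',\theta^\varphi,c').$$

*Proof.* The law of $\varphi$ is invariant under $\mathrm{Aut}(S)$. Hence the image of any variable or factor of $S'$ is uniform in its class.

For $B$, restrict an optimal $\mu$ along $\varphi$. The result lies in $\mathcal L(S')$. By the choice of weights, its expected objective is $B(S,\theta,c)$.

For $A$, restrict an opt$\vphantom{A}$imal $\nu$ along $\varphi$. The linear term is again preserved in expectation. The set $\varphi(P_j')$ contains each member of $P_j$ with probability $|P_j'|/|P_j|$. Write $P_{<j}=P_1\cup\dots\cup P_{j-1}$. Shearer's inequality [10], followed by the removal of some conditioning, gives
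$$\frac{|P_j'|}{|P_j|}H(X_{P_j}\mid X_{P_{<j}})\le\mathbb E_\varphi H(X_{\varphi(P'_j)}\mid X_{P_{<j}})\le\mathbb E_\varphi H(X_{\varphi(P'_j)}\mid X_{\varphi(P'_{<j})}).$$
Multiply by $\tau'_j$ and sum over $j$. □

Evidence is a well-known obstacle to lifting, so we allow more than tied potentials. Call $\theta$ **tied in law** if the $\theta_\alpha$ are independent and bounded, with a law that depends only on the class of $\alpha$. In this case $\|\theta\|$ uses essential suprema. Tied potentials are the deterministic special case. Independent random fields are another example, and they can leave no symmetry in the realized model.

**Theorem 5** (Reparametrization of general energies). *For all $b$, $q$ and $\varepsilon>0$ there is a $K$ with the following property. Every $S\in\mathcal S_b$ has a subframe $S'$ with at most $K$ variables such that, for every embedding $\varphi$, all potentials tied in law, and all $\tau$ and $c$,*
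$$0\le\mathbb E\,A(S',\theta^\varphi,\tau')-\mathbb E\,A(S,\theta,\tau)\le\varepsilon\Big(\|\theta\|+\sum_j|P_j|\tau_j\Big),$$
$$0\le\mathbb E\,B(S',\theta^\varphi,c')-\mathbb E\,B(S,\theta,c)\le\varepsilon\Big(\|\theta\|+\sum_i|\hat c_i|\Big).$$

*Proof.* Fix a type. We **a)** express the energies in parameters that reparametrization preserves, **b)** show that the resulting functions form a totally bounded set, and **c)** apply Lemma 2.

**Proof of a).** Let $\pi_l$ be the law of $|Q_l|\theta_\alpha$ for $\alpha\in Q_l$. For $A$, put $t_j=|P_j|\tau_j$. For $B$, put $\rho_l=|Q_l|c_{Q_l}$ and
$$t_j=\sum_{i\in P_j}\hat c_i=|P_j|c_{P_j}+\sum_lk_{lj}\rho_l,$$
where $k_{lj}$ is the number of positions of $Q_l$ in $P_j$. This number is determined by the type. An embedding sends distinct factors to distinct factors, so $\theta^\varphi$ is again tied in law. Definition 3 leaves $\pi$, $t$ and $\rho$ unchanged.

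Write $F_S(\pi,t)=\mathbb E\,A$ and $G_S(\pi,t,\rho)=\mathbb E\,B$. Lemma 4 gives $F_S\le F_{S'}$ and $G_S\le G_{S'}$, which are the two lower bounds.

Both energies are positively homogeneous in their parameters. If a bracket on the right of the theorem is zero, both corresponding values are zero. Otherwise, divide the parameters by it. It therefore suffices to obtain error $\varepsilon$ when each $\pi_l$ is supported on potentials bounded by 1 and $|t_j|\le1$. We also allow $\rho_l=\infty$, meaning that $\mu_\alpha=\otimes\mu_i$ is imposed on $Q_l$. Equip the laws with the Wasserstein distance for the maximum norm. Both parameter spaces are then compact.

**Proof of b).** In the new parameters, every term of either objective is normalized by the size of its class. For $B$, we use the form (1). The following estimates are therefore independent of $S$.

- Both functions have absolute value at most $b+b\log q$.
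- Changing $\pi_l$ changes them by at most the Wasserstein distance. To see this, couple the potentials factor by factor.
- Changing $t_j$ by $\delta$ changes them by at most $|\delta|\log q$.
- Changing a finite $\rho_l$ by $\delta$ changes $G_S$ by at most $|\delta|\,b\log q$, because each divergence in (1) is at most $b\log q$.
- Changing $\rho_l>0$ to $\infty$ changes $G_S$ by at most $1/(2\rho_l)$, by (2).

Thus the pairs $(F_S,G_S)$ are uniformly bounded and equicontinuous. By the Arzelà–Ascoli theorem, the frames of our type split into finitely many cells, within each of which both functions differ by at most $\varepsilon$ in the supremum norm.

**Proof of c).** Apply Lemma 2 to each cell of each type, and let $K$ be the largest number of variables in a selected frame. Every $S$ then has a subframe with at most $K$ variables *in its own cell*. □

Step b) alone shows that some small model has nearly the same energies as $S$, but gives no means of recognizing it. Step c) makes it a subframe. Since all subframes err in the same direction, we can simply take the smallest estimate.

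**Corollary 6** (Approximation scheme). *Let $\widehat A_K$ be the minimum of $\mathbb E_\varphi A(S',\theta^\varphi,\tau')$, for $\tau=\mathbf 1$, over all subframes with at most $K$ variables. It is obtained by solving $n^{O(K)}$ models of bounded size, and $\log Z\le\widehat A_K$ for all potentials. For $S\in\mathcal S_b$, tied potentials and $K$ as in Theorem 5,*
$$\widehat A_K\le\log Z+\varepsilon(n+\|\theta\|).$$
*For potentials tied in law, this holds with $\sqrt\varepsilon$ in place of $\varepsilon$, with probability at least $1-\sqrt\varepsilon$. The same statements hold for $B_{\rm Bethe}$.*

*Proof.* Enumerate the finitely many small frames and their embeddings. The error is nonnegative by Lemma 4, and its expectation is at most $\varepsilon(n+\|\theta\|)$ by Theorem 5. Apply Markov's inequality. □

The procedure needs the classes but not the group. It also gives accurate marginals for most parameter values.

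**Corollary 7** (Marginals). *Let $\theta$ be tied, let $W=n+\|\theta\|$, and let $S'$ be given by Theorem 5 with $\varepsilon\le1/4$. Fix a factor class $Q$ and a joint state $x$, and add $sW/|Q|$ to $\theta_\alpha(x)$ for all $\alpha\in Q$. Let $m(s)$ be the true probability that $X_\alpha=x$. Let $\hat m(s)$ be the corresponding probability, averaged over $Q'$, under an optimizer of the reparametrized exact energy. Then*
$$\int_{-1/2}^{1/2}|m(s)-\hat m(s)|\,ds\le4\sqrt\varepsilon.$$

*Proof.* Divide the true and the reparametrized value by $W$. We obtain convex functions of $s$, with subgradients $m$ and $\hat m$, whose difference lies in $[0,2\varepsilon]$ for $|s|\le1$. Comparing difference quotients with step $\delta=\sqrt\varepsilon$ gives
$$\hat m(s-\delta)-2\delta\le m(s)\le\hat m(s+\delta)+2\delta.$$
The function $\hat m$ is nondecreasing with values in $[0,1]$. Hence $\hat m(s+\delta)-\hat m(s-\delta)$ integrates to at most $2\delta$. □

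## 4 SYMMETRY OF PAIRS DOES NOT SUFFICE

One might hope that few orbits on pairs would be enough. We now show that a single orbit of pairs of distinct variables can still hide an arbitrary NP computation.

**Theorem 8** (Doubly transitive models). *For every language $\Lambda\in\mathrm{NP}$ there are constants $\ell,\beta,C$ and a map from binary words $w$ of length $M\ge2$ to tied models with the following properties. The variables are the elements of the field $\mathbb F$ of order $n=2^{\ell M}$, and their states are bit strings of constant length. The factors have bounded length and form one orbit under the maps $x\mapsto ax+a'$, $a\ne0$. Moreover, $\|\theta\|\le2C\beta n$. If $\chi$ is the probability that the first bits of two distinct variables differ, then:*

- *for $w\in\Lambda$, both $\log Z$ and $B_{\rm Bethe}$ are at least $\beta n/2$, and $\chi\ge0.4$;*
- *for $w\notin\Lambda$, both are at most $\beta n/10+O(1)$, and $\chi\le0.1$.*

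*The model can be written down in time polynomial in $n$. A description of $O(\log n)$ bits can be computed in time polynomial in $M$.*

If the accuracy of Corollary 6 were attainable in polynomial time on doubly transitive frames, for every fixed $q$, factor length and $\varepsilon$, it would follow that NP ⊆ ETIME. Attaining it from the short description in time polynomial in $\log n$ would give P = NP.

We first represent tensors by functions on $\mathbb F$. We then encode computations by equations between tensors, and finally test those equations with one orbit of factors.

**Tensors.** Let $\mathbb F=\mathbb F_{2^m}$. For $z\in\mathbb F$ and $i\in\mathbb Z_m$, write $z^{(i)}=z^{2^i}$. Fix a normal element $\xi$, so that the $\xi^{(i)}$ are linearly independent over $\mathbb F_2$. In particular, they are distinct. Throughout, $k<m$.

A **$k$-tensor** is a function $T:\mathbb Z_m^k\to\mathbb F$ with $T(i_1+1,\dots,i_k+1)=T(i)^2$. It defines the form
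$$T[u_1,\dots,u_k]=\sum_iT(i)\prod_au_a^{(i_a)}.$$
This form is multilinear over $\mathbb F_2$. It equals its own square, so its values lie in $\mathbb F_2$. Tensor products correspond to products of forms in disjoint arguments. Multiplying $T(i)$ by $\kappa^{(i_a)}$ corresponds to replacing $u_a$ by $\kappa u_a$. Call $T$ **hollow** if it vanishes whenever two indices coincide.

Every $f:\mathbb F\to\mathbb F$ has a unique expansion $\sum_{J\subseteq\mathbb Z_m}f_Jx^J$, where $x^J=\prod_{j\in J}x^{(j)}$. It takes values in $\mathbb F_2$ exactly when $f_{J+1}=f_J^2$ for all $J$. Its **degree** is the largest $|J|$ with $f_J\ne0$.

Let $I_k=\{0,\dots,k-1\}^k$. For a family $f=(f^h)_{h\in I_k}$ of functions $\mathbb F\to\mathbb F_2$, put
$$\langle f\rangle(x;u)=\sum_{h\in I_k}\ \sum_{\omega\in\{0,1\}^k}f^h\Big(x+\sum_a\omega_a\xi^{h_a}u_a\Big).\tag{3}$$

**Lemma 9.** *(i) A hollow $k$-tensor is zero if $T[\xi^{h_1}y,\dots,\xi^{h_k}y]=0$ for all $y\in\mathbb F$ and $h\in I_k$.*

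*(ii) If every $f^h$ has degree at most $k$, then there is a hollow $T$ with $\langle f\rangle(x;u)=T[u]$ for all $x$ and $u$. Every hollow $T$ arises in this way.*

*Proof.* For a $k$-set $J\subseteq\mathbb Z_m$, consider the matrix with entries $\prod_a(\xi^{(i_a)})^{h_a}$, indexed by $i\in J^k$ and $h\in I_k$. It is a Kronecker power of a Vandermonde matrix, so it is invertible.

In (i), the coefficient of $y^J$ is $\sum_{i\in J^k}T(i)\prod_a(\xi^{(i_a)})^{h_a}$. It vanishes for all $h$, so $T$ vanishes on $J^k$.

For (ii), expand a monomial in the inner sum of (3). Only terms that involve every $\omega_a$ survive summation over $\omega$. Thus monomials of degree below $k$ contribute nothing, and $x^J$ with $|J|=k$ contributes $\sum_i\prod_a(\xi^{h_a}u_a)^{(i_a)}$, summed over the orderings $i$ of $J$. So (3) is the form of the hollow tensor with
$$T(i)=\sum_hf^h_J\prod_a(\xi^{(i_a)})^{h_a}\tag{4}$$
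for each ordering $i$ of each $k$-set $J$.

Conversely, given $T$ and $J$, solve (4) for the $f^h_J$, imposing it for all $i\in J^k$. The solution is unique. Squaring the equations therefore gives $f^h_{J+1}=(f^h_J)^2$. Set all other coefficients to zero. □

The next lemma is a case of the single-orbit theorem of Kaufman and Sudan [16]; see also [13]. We include the self-correction argument of [24] for completeness.

**Lemma 10** (Degree test). *Let $U$ be the $\mathbb F_2$-span of $1,\xi,\dots,\xi^k$, and let $v=|U|=2^{k+1}$. For $f:\mathbb F\to\mathbb F_2$, put*
$$\delta=\Pr_{x,y}\Big[\sum_{\lambda\in U}f(x+\lambda y)\ne0\Big].$$
*If $f$ has degree at most $k$, then $\delta=0$. If $\delta<1/(3v^2)$, then $f$ differs from some $g:\mathbb F\to\mathbb F_2$ of degree at most $k$ on at most a $2\delta$ fraction of $\mathbb F$.*

*Proof.* For disjoint $I$ and $J$, the coefficient of $x^Iy^J$ in the tested sum is $f_{I\cup J}\sum_{\lambda\in U}\lambda^J$, and no other monomials occur. By the expansion in Lemma 9, the last sum is zero for $|J|\le k$. For $|J|=k+1$, it is a nonzero Vandermonde determinant, since permanents and determinants agree in characteristic two. Hence $\delta=0$ exactly when the degree is at most $k$.

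In general, let $g(x)$ be the majority over $y$ of the votes $\sum_{\lambda\neq0}f(x+\lambda y)$. Then $\Pr[f\ne g]\le2\delta$.

Fix $x$, choose $y,y'$ at random, and consider the array $f(x+\lambda y+\lambda'y')$ indexed by $U\times U$. Each row with $\lambda\ne0$ and each column with $\lambda'\neq0$ sums to zero except with probability $\delta$. If all of them do, the votes of $y$ and $y'$ agree. So, for every $x$, a random vote differs from $g(x)$ with probability at most $2v\delta$.

Now fix $x,y$, choose $z,z'$ at random, and consider $f(x+\lambda y+\lambda'(z+\lambda z'))$. For each $\lambda'\ne0$, the sum over $\lambda$ vanishes except with probability $\delta$. For each $\lambda$, the sum over $\lambda'\ne0$ equals $g(x+\lambda y)$ except with probability $2v\delta$. Since $v\delta+2v^2\delta<1$, all these events occur together for some $z,z'$. Thus $\sum_\lambda g(x+\lambda y)=0$ for all $x,y$, and $g$ has degree at most $k$. □

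**Rules.** Consider finitely many unknown hollow $d$-tensors $T_c$, together with the constant $T_0\equiv1$. Write their arguments as $i=(o,i_1,\dots,i_{d-1})$, and call $o$ the base of $i$. Let $\eta\in\mathbb F$. A **rule** demands an equation
$$\sum\kappa^{(o)}\,T_c(i)\,T_{c'}(i')=0,\tag{5}$$
summed over a fixed list of triples $(\kappa,c,c')$ with $\kappa\in\{1,\xi,\eta\}$, at all $(i,i')$ that satisfy a condition. The condition is a conjunction of statements $j=j'+\delta$ and $j\ne j'+\delta$, where $j,j'$ are among the $2d$ indices and $\delta\ge0$ is a constant. It always includes that the $2d$ indices are distinct.

**Lemma 11.** *For every $\Lambda\in\mathrm{NP}$ there are a number $d$ and a finite list of rules with the following property. For a word $w=w_0\dots w_{M-1}$ with $M\geq2$, put $m=2dM$ and $\eta=\sum_tw_t\xi^{(t)}$. Then the rules have a solution exactly when $w\in\Lambda$.*

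*Proof.* Take a nondeterministic one-tape machine for $\Lambda$ that uses fewer than $M^e$ steps and cells. The usual tableau construction encodes its accepting computations as tilings of an $M^e\times M^e$ square with a fixed tile set. The constraints concern adjacent tiles and tiles on the sides of the square. The first $M$ cells of the bottom row must show bits, and the other cells of that row blanks. For now the bits are unrestricted. Let $\mathrm{bit}(c)$ be the bit shown by tile $c$, or zero if there is none.

Write a position as $t\in\{0,\dots,M-1\}^{2e}$, using the base-$M$ digits of its column and then of its row, least significant first. Let $d=2e+1$ and $\ell=2d$. Represent $t$ by the tuples with
$$i_a=o+2a+\ell t_a\qquad(1\le a<d),$$
one for each $o\in\mathbb Z_m$. A representative with base $o$ and one with base $o+1$ together have $2d$ distinct indices, as their residues modulo $\ell$ show.

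Every rule will include the conditions $o'=o+1$ and $i'_a=i_a+1+\ell s_a$, for a fixed $s\in\{0,1\}^{2e}$. We take $s=0$ unless it is specified. Then $i$ is a representative exactly when $i'$ is, and in that case $t'=t+s$ modulo $M$. The statements $t_a=0$ and $t_a=M-1$, and their negations, are permitted conditions on $i$. Splitting into finitely many cases for carries, we can therefore express adjacency and all the boundary positions above.

Use one tensor $T_c$ per tile and one further tensor $R$. Put $b(i)=\sum_c\mathrm{bit}(c)T_c(i)$, where sums over $c$ range over tiles. The rules are:

1. $\sum_cT_c(i)=1$ at $t=0$, and $\sum_cT_c(i)=\sum_cT_c(i')$ for each unit vector $s$.
2. $T_c(i)T_{c'}(i')=0$ for distinct tiles $c,c'$.
3. $T_c(i)T_{c'}(i')=0$ for forbidden pairs at adjacent positions, and $T_c(i)=0$ for forbidden boundary tiles.
4. $R(i)=\eta^{(o)}$ at $t=0$.
5. For $t=(t_1,0,\dots,0)$ and $s=(1,0,\dots,0)$, the value $R(i)+\xi^{(o)}b(i)$ equals $R(i')$ if $t_1\ne M-1$, and equals zero if $t_1=M-1$.

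Suppose these have a solution. Increasing the base of a representative by one squares all values. So rule 1 gives $\sum_cT_c=1$ at every representative. By rule 2, exactly one summand is nonzero, and it therefore equals 1. This defines a tiling, which is valid by rule 3.

Let $b_0,\dots,b_{M-1}$ be its input bits. Let $\sigma_t$ be the value of $R$ at input cell $t$ with base zero, and put $\sigma_M=0$. Rules 4 and 5 say that
$$\sigma_0=\eta,\qquad\sigma_{t+1}^2=\sigma_t+b_t\xi\quad(0\le t<M).\tag{6}$$
Raising the $t$-th equation to the power $2^t$ and summing gives $\eta=\sum_tb_t\xi^{(t)}$. Since $\xi$ is normal, the input is $w$. Hence $w\in\Lambda$.

Conversely, take an accepting tableau for $w$. Let the $T_c$ be its tile indicators on representatives. Squaring is bijective on $\mathbb F$, and the same summation shows that (6) has a solution with $\sigma_M=0$. Set $R=\sigma_t^{(o)}$ on the representatives of input cell $t$. Set all remaining values to zero. The rules hold on representatives. They also hold elsewhere, because the two equations with a constant term apply only to representatives. □

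*Proof of Theorem 8.* We **a)** turn the rules into identities, **b)** test the identities, and **c)** turn the test into a model.

**Step a).** Introduce an unknown 1-tensor $E$, and replace $T_0$ by $E^{\otimes d}$. A nonzero 1-tensor vanishes nowhere, so we may divide all the other unknowns by $E^{\otimes d}$. The modified rules thus have a solution with $E\ne0$ exactly when $w\in\Lambda$.

The statement $j=j'+\delta$ holds exactly when the multiplier $\xi^{(j)}+(\xi^{2^\delta})^{(j')}$ vanishes. For a given rule, let $N$ be the product of the multipliers of its inequalities. Let $D_1,\dots,D_g$ be the multipliers of its equalities, and let $\Phi$ be the left side of (5). The rule holds exactly when there are hollow $2d$-tensors $Y_1,\dots,Y_g$ with
$$\Psi:=N\Phi+\sum_jD_jY_j=0.\tag{7}$$
Indeed, (7) gives $\Phi=0$ wherever $N\ne0$ and all $D_j$ vanish. Conversely, at each tuple take the first $j$ with $D_j\ne0$, if there is one, and put $Y_j=N\Phi/D_j$. Put all other values equal to zero. This choice commutes with shifting all indices, so it defines tensors. They are hollow because $N$ vanishes when two indices coincide. For the same reason, $\Psi$ is hollow for every choice of hollow unknowns.

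**Step b).** Give each unknown $k$-tensor, including $E$, $R$ and the $Y_j$, a family of $k^k$ Boolean functions as in (3). The state of $x\in\mathbb F$ lists the values of all these functions at $x$. The first bit belongs to the single function $f^E$ of $E$. At $(x,y)\in\mathbb F^2$, make the following checks.

- Apply the test of Lemma 10 to each function, with its own $k$.
- For each rule and each $h\in I_{2d}$, check that $\Psi[\xi^{h_1}y,\dots,\xi^{h_{2d}}y]=0$. To do so, expand this expression as a polynomial in values of the forms of the unknowns, and evaluate each such value by (3) at $x$.

The checks form a fixed Boolean predicate that reads a constant number $L$ of bits. Each bit is read at a point $x+\lambda y$, where $\lambda=p(\xi,\eta)$ and $p$ belongs to a fixed finite set of polynomials over $\mathbb F_2$. This set contains 0 and 1.

For an assignment, let $\mathrm{fail}$ be the fraction of $(x,y)$ at which some check fails. Let $\mathrm{gain}$ be the fraction with $f^E(x)\ne f^E(x+y)$. If $w\in\Lambda$, Lemmas 9 and 10 give an assignment with $\mathrm{fail}=0$. It has $\mathrm{gain}=1/2$, because $E[y]$ is a nonzero linear form. If $w\notin\Lambda$, we claim that every assignment satisfies
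$$\mathrm{gain}\le C\cdot\mathrm{fail}.\tag{8}$$

Choose $\delta_0>0$ below all the thresholds in Lemma 10 and with $(1+2L)\delta_0<2^{-2d}$. Put $C=\max(4,\lceil1/\delta_0\rceil)$. Inequality (8) is immediate unless $\delta:=\mathrm{fail}<\delta_0$.

In that case, correct every function by Lemma 10. Each queried point is uniform in $\mathbb F$, so the corrected assignment fails with probability at most $(1+2L)\delta<2^{-2d}$. By Lemma 9(ii), it represents hollow tensors. Each expression $\Psi[\xi^{h_1}y,\dots,\xi^{h_{2d}}y]$ is then a Boolean polynomial of degree at most $2d$ in the coordinates of $y$. If it were nonzero, it would be nonzero on at least a $2^{-2d}$ fraction of points. So all these expressions vanish, and Lemma 9(i) gives (7) for every rule.

Since $w\notin\Lambda$, this forces $E=0$. The corrected $f^E$ is therefore constant, and $\mathrm{gain}\le4\delta$. This proves (8).

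At $y=0$ no check fails and there is no gain. From now on we restrict to $y\ne0$, which multiplies both fractions by $n/(n-1)$.

**Step c).** Let $\lambda_1=0,\lambda_2=1,\dots,\lambda_u$ be the distinct values of $\lambda$ used above. For each $x$ and each $y\ne0$, place a factor on $(x+\lambda_1y,\dots,x+\lambda_uy)$. These tuples form one orbit of the affine group. Fix an integer $\beta\ge10\log q$, and use the potential
$$\frac{\beta}{n-1}\Big(\mathbf 1[f^E(x)\ne f^E(x+y)]-2C\cdot\mathbf 1[\text{some check fails}]\Big).$$
The total potential is $\beta n(\mathrm{gain}-2C\,\mathrm{fail})$. Let $\Theta$ be its maximum. If $w\in\Lambda$, then $\Theta\ge\beta n/2$. If $w\notin\Lambda$, the total potential is at most $-\beta n\,\mathrm{gain}$ by (8), and the all-zero assignment shows that $\Theta=0$.

Both $\log Z$ and $B_{\rm Bethe}$ are at least $\Theta$. Also $\log Z\le\Theta+n\log q$, while (1) and (2) give
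$$B_{\rm Bethe}\le\Theta+n\log q+\tfrac12\sum_\alpha\max|\theta_\alpha|^2\le\Theta+n\log q+4C^2\beta^2.$$
This proves the bounds on the two values.

The expected total potential under the model is at least $\log Z-n\log q\ge\Theta-\beta n/10$. By double transitivity, the expected gain is $\chi$. Hence $\chi\ge0.4$ in the first case and $\chi\le0.1$ in the second.

Finally, the model is determined by a presentation of $\mathbb F$ and the elements $\xi,\eta$. These can be computed in time polynomial in $m$ [25, 18]. □

The same construction shows, with no complexity assumption, that Theorem 5 fails for pairs. Call a set of variables with a list of tuples of distinct variables on it a **configuration**. An occurrence of it is an injection that sends the listed tuples to factors.

**Proposition 12.** *There is a constant $\gamma>0$ such that, for every $K$, there are two doubly transitive models with the following properties. Each has one orbit of factors. They have the same number $n$ of variables and the same potential, and $q$, the factor length and $\|\theta\|/n$ are bounded independently of $K$. Every configuration on at most $K$ variables occurs equally often in both, but their log-partition functions differ by at least $\gamma n$.*

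*Proof.* Apply Theorem 8 to the language of words that begin with 1. A tuple $z$ of distinct variables is a factor exactly when $z_j=z_1+\lambda_j(z_1+z_2)$ for all $j$. By inclusion–exclusion over coincidences of variables, the occurrence counts are determined by $n$ and the ranks of finitely many linear systems. These ranks, and the coincidences among the queried points, depend only on which of finitely many fixed nonzero polynomials over $\mathbb F_2$ vanish at $(\xi,\eta)$.

The element $\xi$ has degree $m$ over $\mathbb F_2$. For large $M$, each of these polynomials therefore stays nonzero after substituting $\xi$. So the number of $\eta$ at which any of them vanishes is bounded in terms of $K$. Distinct words give distinct $\eta$. Choose a word beginning with 1 and a word beginning with 0 that both avoid these values. □

The two models have the same subframes on at most $K$ variables, and the same reparametrizations. By Lemma 4, each reparametrization bounds the larger partition function from above. None can therefore be accurate for the smaller one.

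## 5 ILLUSTRATION

We illustrate Theorem 5 analytically on the complete-graph Ising model, one of the test cases of [6, 20]. Place the potential $Jx_ix_j/(2(n-1))$ on every ordered pair, with $x_i=\pm1$, and call the partition function $Z_n$. Grouping assignments by magnetization gives
$$\frac1n\log Z_n=\max_{|z|\le1}\Big[\frac J2z^2+h\Big(\frac{1+z}2\Big)\Big]+O\Big(\frac{|J|+\log n}{n}\Big),$$
where $h$ is the binary entropy.

For $J<0$, the maximum is $\log2$. The local polytope, however, allows every pair to disagree. The entropies considered in [20] are nonnegative combinations of entropies and conditional entropies, so their energies all have value at least $|J|n/2$. Lifting computes this value quickly, but for large $|J|$ it is far from $\log Z_n$.

The subframe on $K$ variables has reparametrized exact energy $(n/K)\log Z_K$. This is an upper bound whose error per variable is $O((|J|+\log K)/K)$, for either sign of $J$ and all $n\ge K$. Here the rate comes from an explicit formula. Theorem 5 gives convergence throughout $\mathcal S_b$, where no such formula is available.

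## 6 CONCLUSIONS

We have shown that approximate reparametrization extends from concave energies to the Bethe energy and to the true partition function whenever there are boundedly many orbits on quadruples of variables. One small submodel serves all potentials and counting numbers. A single orbit of pairs together with a single orbit of factors does not suffice. The least order of symmetry that guarantees accurate bounded submodels is therefore three or four.

Several questions remain. We have not decided the case of triples, for which the first example to understand is the projective line over a large field. Our proof gives no explicit bound on $K$, and it recovers values and class marginals rather than a ground optimizer. The hard models use factors of length greater than two, so pairwise models with few orbits on pairs are not settled. Finally, Theorem 1 needs actual automorphisms. It would be valuable to know whether an equitable partition of tuples into few classes can take their place, as equitable partitions of variables do for concave energies.
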